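# A Scalar Proof of Convergence for Stochastic Online AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) depends on pairs of examples, which makes it hard to optimize from a stream. Ying, Wen and Lyu recast its square-loss surrogate as a saddle point problem and proved a high-probability bound on the duality gap of the resulting algorithm, SOLAM. The difficulty in such a bound is that the gap involves a supremum over a high-dimensional set of comparators. In this work, we show that this supremum needs no concentration argument of its own. The dual variable is a real number, so each comparator confines it to an interval, and intersecting any family of intervals at most doubles a common bound on the failure probability. The full theorem then follows from one telescoping sum and the scalar Hoeffding–Azuma inequality.

## 1 Introduction

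AUC measures how often a scoring function ranks a positive example above a negative one. Its surrogate losses involve two examples at once, so ordinary stochastic gradient descent does not apply directly. Ying, Wen and Lyu [14] removed this obstacle for the square loss with a saddle point formulation. Their algorithm SOLAM uses $\mathcal O(d)$ time and space per example, and their convergence theorem bounds its duality gap with high probability for arbitrary step sizes. Later works [8, 9] obtain faster rates for different algorithms.

For a *fixed* comparator, a regret bound [15] becomes a high-probability bound by scalar martingale concentration [2]. The comparator attaining the duality gap, however, depends on the data. The work of [14] handles this by the method of [10] (see also [7]), which runs an auxiliary projected sequence driven by the gradient noise and applies a second regret bound to it. Alternatively, one can bound the supremum by the norm of the accumulated noise, as in [5], but one must then control a vector-valued martingale, for instance by [11]. A union bound over a net, as in [13], needs only scalar concentration but introduces the dimension. The closest reduction to ours that we know is in [1]. It passes from fixed comparators to the full gap, in expectation, for algorithms whose output has small variance.

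In this work, we use instead the fact that the dual variable of SOLAM is one-dimensional. The fixed-comparator estimate is the standard argument of [2, 15], and the fact about intervals is an elementary property of quantiles. To our knowledge, using that fact to bound the duality gap is new. Our contributions are as follows:

- We prove the convergence theorem [14, Theorem 2] with no auxiliary sequence, vector martingale or net. The only result quoted is the scalar Hoeffding–Azuma inequality.
- We compare only function values. The uniform estimate of the gradient bias [14, Lemma 3] is replaced by a bound on one scalar derivative.
- We include the saddle point equivalence [14, Theorem 1] as a single identity, so that no result of [14] is assumed.

## 2 Method

We work in the setting of [14]. Examples $z=(x,y)$ are drawn from a distribution $\rho$ on $\mathcal X\times\{-1,+1\}$, where $\mathcal X\subseteq\mathbb R^d$, $\kappa=\sup_{x\in\mathcal X}\|x\|<\infty$ and $p=\Pr(y=1)\in(0,1)$. With $z,z'$ independent, the square-loss AUC problem is

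$$\min_{\|\mathbf w\|\le R}L(\mathbf w),\qquad L(\mathbf w)=\mathbb E\big[(1-\mathbf w^\top(x-x'))^2\,\big|\,y=1,\ y'=-1\big].\tag{1}$$

### 2.1 The Saddle Point Representation

Write $v=(\mathbf w,a,b)\in\mathbb R^{d+2}$ and $s=\mathbf w^\top x$. For $\alpha\in\mathbb R$ and $q\in[0,1]$, define

$$F_q(v,\alpha;z)=\theta\big[(s-c)^2-2y(1+\alpha)s\big]-q(1-q)\alpha^2,\qquad(\theta,c)=\begin{cases}(1-q,\ a),&y=1,\\(q,\ b),&y=-1.\end{cases}\tag{2}$$

Then $F_p$ is the function $F$ of [14], and we set $f(v,\alpha)=\mathbb E\,F_p(v,\alpha;z)$. Since $s$ and $c$ are linear in $v$, both $F_q$ and $f$ are convex in $v$. They are also concave in $\alpha$.

**Theorem 1** ([14, Theorem 1]). *For every $\mathbf w$,*
$$\min_{a,b\in\mathbb R}\ \max_{\alpha\in\mathbb R}f(\mathbf w,a,b,\alpha)=p(1-p)\big(L(\mathbf w)-1\big).$$
*Hence (1) is equivalent to the saddle point problem for $f$ with $\|\mathbf w\|\le R$.*

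*Proof.* We use the mean–variance decomposition, as in [8, 14]. Let $m_\pm=\mathbb E[s\mid y=\pm1]$ and $\Delta=m_--m_+$, and let $V$ be the sum of the two conditional variances of $s$. Independence gives $L(\mathbf w)=V+(1+\Delta)^2$. Therefore

$$\begin{aligned}\frac{f(v,\alpha)}{p(1-p)}&=\mathbb E[(s-a)^2\mid y=1]+\mathbb E[(s-b)^2\mid y=-1]+2(1+\alpha)\Delta-\alpha^2\\&=L(\mathbf w)-1+(a-m_+)^2+(b-m_-)^2-(\alpha-\Delta)^2.\end{aligned}\tag{3}$$

The optimum is attained at $(a,b,\alpha)=(m_+,m_-,\Delta)$. □

### 2.2 The Online Algorithm

Put $r=R\kappa$ and

$$\Omega_1=\{v:\|\mathbf w\|\le R,\ |a|\le r,\ |b|\le r\},\qquad\Omega_2=[-2r,2r],\qquad\Omega=\Omega_1\times\Omega_2 .$$

Define $\varphi(v)=\max_{\alpha\in\Omega_2}f(v,\alpha)$ and $f^*=\min_{v\in\Omega_1}\varphi(v)$. Since $|m_\pm|\le r$, identity (3) shows that $f^*$ is the value of the saddle point problem in Theorem 1. Table 1 recalls the algorithm.

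| SOLAM |
|---|
| 1. Fix step sizes $\gamma_t>0$ and a point $u_1=(v_1,\alpha_1)\in\Omega$. Run steps 2–4 for $t=1,\dots,T$. |
| 2. Read $z_t$, and let $\hat p_t$ be the fraction of positive labels among $y_1,\dots,y_t$. |
| 3. Let $g_t=(\partial_vF_{\hat p_t},-\partial_\alpha F_{\hat p_t})$, evaluated at $(v_t,\alpha_t;z_t)$. |
| 4. Set $u_{t+1}=(v_{t+1},\alpha_{t+1})=P_\Omega(u_t-\gamma_tg_t)$. |
| 5. Return $(\bar v_T,\bar\alpha_T)=\sum_{t=1}^T\gamma_tu_t\big/\sum_{t=1}^T\gamma_t$. |

Table 1: The algorithm of [14]. Here $P_\Omega$ is the Euclidean projection onto $\Omega$.

We read three bounds off the definitions. On $\Omega$, the bracket in (2) has absolute value at most $8r^2+2r$, and $\alpha^2\le4r^2$. The derivatives of $F_q$ in $\mathbf w$, $c$ and $\alpha$ are

$$2\theta\big(s-c-y(1+\alpha)\big)x,\qquad-2\theta(s-c),\qquad-2\theta ys-2q(1-q)\alpha,$$

with norms at most $2\kappa(1+4r)$, $4r$ and $3r$. Thus, for all $q\in[0,1]$ and all $z$,

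$$\begin{gathered}|F_q|,\ |\partial_qF_q|\le M:=12r^2+2r\quad\text{on }\Omega,\\ \|g_t\|^2\le G^2:=4\kappa^2(1+4r)^2+25r^2,\qquad(\operatorname{diam}\Omega)^2\le D^2:=4R^2+24r^2.\end{gathered}\tag{4}$$

## 3 Analysis

The duality gap of the output is

$$\varepsilon_f(\bar v_T,\bar\alpha_T)=\varphi(\bar v_T)-\min_{v\in\Omega_1}f(v,\bar\alpha_T).$$

Unless marked otherwise, sums run over $t=1,\dots,T$.

**Theorem 2** ([14, Theorem 2]). *Let $z_1,\dots,z_T$ be i.i.d. from $\rho$, let the step sizes be any positive numbers, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\varepsilon_f(\bar v_T,\bar\alpha_T)\le C_\kappa\max(R^2,1)\sqrt{\ln\frac{4T}\delta}\,\Big(\sum\gamma_t\Big)^{-1}\Big[1+\sum\gamma_t^2+\Big(\sum\gamma_t^2\Big)^{1/2}+\sum\frac{\gamma_t}{\sqrt t}\Big],\tag{5}$$

*where $C_\kappa$ depends only on $\kappa$.*

The proof gives $C_\kappa=4(1+2\kappa)^4$. The Supplementary Material shows that the particular expression printed in [14] is admissible too.

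**Corollary 1.** *If $\gamma_t=\zeta/\sqrt t$ with $\zeta>0$, then with probability at least $1-\delta$,*
$$|f(\bar v_T,\bar\alpha_T)-f^*|\le\varepsilon_f(\bar v_T,\bar\alpha_T)=\mathcal O\Big(\frac{\ln T\sqrt{\ln(4T/\delta)}}{\sqrt T}\Big).$$

Indeed, both $f(\bar v_T,\bar\alpha_T)$ and $f^*$ lie between the two terms of the gap, while $\sum t^{-1/2}\ge\sqrt T$ and $\sum t^{-1}\le1+\ln T$.

We use the Hoeffding–Azuma inequality in the following form ([6]; [3, Lemma A.7]). Suppose each $X_t$ is a function of $z_1,\dots,z_t$ with values in a fixed real interval of length $\lambda_t$. Then, for $\ell>0$ and either choice of sign,

$$\Pr\Big(\pm\sum_{t=1}^n\big(X_t-\mathbb E[X_t\mid z_1,\dots,z_{t-1}]\big)>\Big(\ell\sum_{t=1}^n\lambda_t^2\Big)^{1/2}\Big)\le e^{-2\ell}.\tag{6}$$

From now on, let $\eta=\delta/(4T)$, $\ell=\ln(1/\eta)$, $\Gamma=\sum\gamma_t$, $S=\sum\gamma_t^2$ and

$$\varepsilon=\frac1\Gamma\Big[\frac{D^2+G^2S}2+2M\sqrt\ell\sum\frac{\gamma_t}{\sqrt t}+4M\sqrt{\ell S}\Big].\tag{7}$$

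The proof of Theorem 2 rests on two lemmas. The first treats one primal comparator.

**Lemma 1.** *For each fixed $v\in\Omega_1$, we have $\varphi(\bar v_T)-f(v,\bar\alpha_T)\le\varepsilon$ with probability at least $1-\eta$.*

*Proof.* Let $H_t(q,\alpha)=F_q(v_t,\alpha;z_t)-F_q(v,\alpha_t;z_t)$. For $\alpha\in\Omega_2$ and $u=(v,\alpha)$, convexity–concavity and the nonexpansiveness of $P_\Omega$ give

$$2\gamma_tH_t(\hat p_t,\alpha)\le2\gamma_tg_t^\top(u_t-u)\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+\gamma_t^2G^2 .$$

By (4), replacing $\hat p_t$ with $p$ changes $H_t$ by at most $2M|\hat p_t-p|$. Using Jensen's inequality and summing over $t$, we obtain

$$\begin{aligned}\Gamma\big[f(\bar v_T,\alpha)-f(v,\bar\alpha_T)\big]&\le\sum\gamma_t\big[f(v_t,\alpha)-f(v,\alpha_t)\big]\\&\le\frac{D^2+G^2S}2+2M\sum\gamma_t|\hat p_t-p|+N(\alpha),\end{aligned}\tag{8}$$

where $N(\alpha)=\sum\gamma_t\big[f(v_t,\alpha)-f(v,\alpha_t)-H_t(p,\alpha)\big]$. The terms in $\alpha^2$ cancel in $N$. So $N$ is affine, and its maximum over $\Omega_2$ is attained at $2r$ or $-2r$.

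Since $u_t$ is determined by $z_1,\dots,z_{t-1}$, the conditional mean of $H_t(p,\alpha)$ is $f(v_t,\alpha)-f(v,\alpha_t)$. Apply (6) to $\gamma_tH_t(p,\pm2r)$ with $\lambda_t=4M\gamma_t$, and to $\mathbb I_{[y_t=1]}$ with $\lambda_t=1$. Each of the $2T+2$ inequalities

$$N(\pm2r)\le4M\sqrt{\ell S},\qquad\pm(\hat p_t-p)\le\sqrt{\ell/t}\quad(1\le t\le T)$$

fails with probability at most $\eta^2$, and $(2T+2)\eta^2\le\eta$. When they all hold, the right side of (8) is at most $\Gamma\varepsilon$ for every $\alpha\in\Omega_2$. □

The second lemma replaces a union bound over comparators.

**Lemma 2.** *Let $\mu$ be a finite Borel measure on $\mathbb R$. Let $\{I_v\}$ be any family of compact intervals with $\mu(\mathbb R\setminus I_v)\le\eta$ for each $v$. Then $\mu(\mathbb R\setminus\bigcap_vI_v)\le2\eta$.*

*Proof.* If some $I_v$ is empty, then $\mu(\mathbb R)\le\eta$. Otherwise write $I_v=[\beta_v,\beta_v']$. The half-lines $(-\infty,\beta_v)$ are nested, and their union is the union of an increasing sequence of them. It therefore has measure at most $\eta$. The same holds for the half-lines $(\beta_v',\infty)$. □

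**Proof of Theorem 2.** Apply Lemma 1 to a minimizer $v^*$ of $\varphi$ on $\Omega_1$. Since $f(v^*,\bar\alpha_T)\le f^*$,

$$\varphi(\bar v_T)\le f^*+\varepsilon\quad\text{with probability at least }1-\eta.\tag{9}$$

Next, for each $v\in\Omega_1$, concavity makes
$$I_v=\{\alpha\in\Omega_2:f(v,\alpha)\ge f^*-\varepsilon\}$$
a nonrandom compact interval. Since $\varphi(\bar v_T)\ge f^*$ always, Lemma 1 gives $\Pr(\bar\alpha_T\notin I_v)\le\eta$. By Lemma 2, applied to the law of $\bar\alpha_T$,

$$\min_{v\in\Omega_1}f(v,\bar\alpha_T)\ge f^*-\varepsilon\quad\text{with probability at least }1-2\eta.\tag{10}$$

Hence the gap is at most $2\varepsilon$ with probability at least $1-3\eta\ge1-\delta$. Finally, $\ell>1$, and each of $D^2$, $G^2$ and $8M$ is at most $4(1+2\kappa)^4\max(R^2,1)$. Substituting into (7) gives (5). □

## 4 Conclusion

We derived the convergence theorem for SOLAM from the usual estimate for one comparator. Both suprema in the duality gap are handled by the fact that an interval has two ends. The noise is affine in the dual comparator, so only the two ends of $\Omega_2$ matter. Each primal comparator confines $\bar\alpha_T$ to an interval, so only the two tails of its law matter.

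The passage from Lemma 1 to (9) and (10) uses nothing about the update rule or the dimension of $\Omega_1$. It may therefore be useful for other AUC objectives with a single dual variable, such as the margin objective surveyed in [12]. It does rely on the dual variable being scalar, since Lemma 2 fails for convex sets in the plane. For the uniform law on a circle, the half-planes of mass at least $1-\eta$ intersect in a set of mass zero (a depth region in the sense of [4]).

## Supplementary Material: The Printed Constant

Nothing above depends on this section. The proof in [14] ends with the value

$$K=\tfrac52(1+6\kappa^2)+6\kappa^2(\kappa+3)^2+\tfrac{112}3\kappa\sqrt{6\kappa^2+1}\,(2\kappa+3)$$

for $C_\kappa$. It has the same order as ours. Ours is smaller at $\kappa=1$ (324 against about 607), and $K$ is smaller for large or very small $\kappa$.

The derivation of $K$ in [14] uses the gradient bound $2\kappa(2R+1+2R\kappa)$, which does not hold throughout $\Omega$. For $R=1$ and $\kappa=2$ that bound is $28$. Yet at $y=1$, $\|x\|=2$, $s=-2$, $a=2$, $\alpha=4$, we have $\|\partial_{\mathbf w}F_q\|=36(1-q)$. We check here that (5) nevertheless holds with $C_\kappa=K$. We may assume $\kappa>0$, since otherwise the gap is zero.

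*Reducing the factor 2.* For $k=0,\dots,T-1$, let $\tau_k=f^*+k\varepsilon/T$. By Lemma 1, we may apply Lemma 2 to the measure $\Pr(\varphi(\bar v_T)\ge\tau_k,\ \bar\alpha_T\in\cdot\,)$ and the intervals $\{\alpha\in\Omega_2:f(v,\alpha)\ge\tau_k-\varepsilon\}$. So, outside an event of probability $2\eta$,
$$\varphi(\bar v_T)\ge\tau_k\quad\text{implies}\quad\min_{v\in\Omega_1}f(v,\bar\alpha_T)\ge\tau_k-\varepsilon .$$
On the event (9), $\varphi(\bar v_T)\in[\tau_k,\tau_k+\varepsilon/T]$ for some $k$. Hence the gap is at most $(1+1/T)\varepsilon$ with probability at least $1-(2T+1)\eta\ge1-\delta$.

*Small $T$.* Put $Q=6\kappa^2+2\kappa$ and $B=\max(R^2,1)$. Expanding $K$ gives
$$K\ge6\kappa^4+218\kappa^3+343\kappa^2\quad\text{and}\quad K\ge112\kappa,$$
so $K/Q\ge\max\{28,\ \kappa(\kappa+36)\}$.

The first line of (3), together with $2\alpha\Delta-\alpha^2\le\Delta^2$, gives $|f|\le3r^2+r$ on $\Omega$. The gap is therefore always at most $QB$. Since $1+S\ge2\sqrt S$ and $\sqrt S\ge\Gamma/\sqrt T$, the right side of (5) with $C_\kappa=K$ is at least $4KB\sqrt{\ell/T}$. Thus (5) holds unless $\sqrt T>4\sqrt\ell\,K/Q$. In that remaining case,
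$$T>112^2,\qquad\sqrt\ell>3.2,\qquad\ell>2\ln(2\sqrt T)>2\ln\big(24\kappa(\kappa+36)\big).\tag{11}$$

*Comparing coefficients.* Now $1+1/T<1.0001$, so $(1+1/T)D^2/2\le KB$ and $(1+1/T)\,4M\le9QB\le KB$. For the remaining coefficient in (7),
$$\frac{G^2}{2KB}\le h(\kappa):=\frac{32\kappa^2+16\kappa+14.5}{6\kappa^2+218\kappa+343}.$$
Clearing denominators and using (11) gives the following bounds.

| Range | $h(\kappa)$ is at most | $\sqrt\ell$ is at least |
|---|---|---|
| $\kappa\le45$ | $3$ | $3.2$ |
| $45\le\kappa\le270$ | $4.75$ | $4.77$ |
| $\kappa\ge270$ | $16/3$ | $5.38$ |

In each range, $(1+1/T)G^2/2\le KB\sqrt\ell$. Hence $(1+1/T)\varepsilon$ is at most the right side of (5) with $C_\kappa=K$. □
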